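# A Short Proof of the Palejev–Savov Bounds for the Benjamini–Hochberg Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Palejev and Savov proved explicit exponential bounds for the convergence of the power of the Benjamini–Hochberg procedure. In their model the $p$-values are independent and a fixed proportion of them are uniform. The others have a continuous distribution function $G$ such that $G(t)/t$ decreases strictly from $+\infty$ on $(0,\alpha]$, where $\alpha$ is the level. We give a short, self-contained proof of their theorem, with no additional assumption and no loss in the constants. Their uniform estimates for empirical distribution functions, including the Dvoretzky–Kiefer–Wolfowitz–Massart inequality, are replaced by one conditional expectation and the Chernoff bound at a single point.

**Keywords:** multiple testing; Benjamini–Hochberg procedure; power; Chernoff bound

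## 1. Introduction

A study that tests thousands of hypotheses needs a rule for deciding which of them to reject. A common choice is the procedure of Benjamini and Hochberg [1]. Given $m$ tests and a level $\alpha$, it finds the largest $k$ for which at least $k$ of the $p$-values are at most $\alpha k/m$, and it rejects the corresponding hypotheses. Its power is the random proportion of false null hypotheses that it rejects.

The limit of the power was identified in [2,3]. To plan an experiment one also needs to know how close the power is to its limit for a given $m$. Palejev and Savov [4] answered this for independent $p$-values, uniform under the null and with a common alternative law satisfying a monotonicity condition **(M)**. Their main result, Theorem 3 of [4], bounds the probability of a deviation by explicit quantities that are exponentially small in $m$. Their Theorem 4 is the version for fixed $m$.

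The proof in [4] expresses the number of rejections through the maximum of a weighted empirical process over a grid. It bounds this maximum in two ways: by a union of binomial tail bounds, and by the Dvoretzky–Kiefer–Wolfowitz inequality [5] with Massart's sharp constant [6].

We show that, under the same assumptions, no maximum has to be estimated. Consider the number of $p$-values not exceeding one fixed point $\alpha x$. If fewer than $mx$ hypotheses are rejected, this count is less than $mx$. If at least $mx$ are rejected, the count is at least $mx$ *on average* (Lemma 1). By Jensen's inequality, an average is all that Chernoff's method needs.

Theorem 2 below contains Theorem 3 of [4], and Corollary 1 contains Theorem 4 of [4]. No result of [4] is used in the proofs. Section 5 gives the origins of the ingredients and compares the proof with earlier ones.

## 2. Main Results and Their Proofs

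### 2.1. Some Preliminary Notation

Fix $\alpha,\gamma\in(0,1)$. Throughout, $m$ is a positive integer for which $m_0=\gamma m$ is an integer, and $m_1=m-m_0$. The $p$-values $X_1,\dots,X_m$ are independent. The first $m_0$ have the uniform distribution function $F$ on $(0,1)$, and the other $m_1$ have a continuous distribution function $G$.

Put $\rho_F=\gamma$ and $\rho_G=1-\gamma$. For $T\in\{F,G\}$, let $N_T(t)$ count the $p$-values of the corresponding group that are at most $t$. It is binomial with parameters $m\rho_T$ and $T(t)$. With $N=N_F+N_G$, the number of rejections and the power are

$$
R_m=\max\{k\in\{0,\dots,m\}: N(\alpha k/m)\ge k\},\qquad S_m^*=\frac{N_G(\alpha R_m/m)}{m_1}. \tag{1}
$$

For $x\in[0,1]$ we have

$$
N(\alpha x)\ge mx\quad\Longrightarrow\quad R_m\ge N(\alpha x). \tag{2}
$$

Indeed, $k=N(\alpha x)$ then satisfies $\alpha k/m\ge\alpha x$, so $N(\alpha k/m)\ge k$. Taking $x=R_m/m$ in (2) gives $N(\alpha R_m/m)=R_m$.

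### 2.2. A General Inequality

Let $c(u)=(1+u)\ln(1+u)-u$, which is non-negative and increasing for $u\ge0$. We use the classical binomial bounds in the following form.

**Proposition 1.** *Let $B$ be binomial with parameters $n\ge1$ and $p>0$, and let $a\ge0$. If an event $A$ of positive probability satisfies $|\mathbb E[B\mid A]-np|\ge a$, then*

$$
\mathbb P(A)\le\min\left\{e^{-np\,c(a/(np))},\ e^{-2a^2/n}\right\}.
$$

**Proof.** Choose the sign in $Z=\pm(B-np)$ so that $\mathbb E[Z\mid A]\ge a$. For $\lambda\ge0$, Jensen's inequality and the usual moment bounds (Appendix A) give

$$
\mathbb P(A)\,e^{\lambda a}\le\mathbb P(A)\,\mathbb E[e^{\lambda Z}\mid A]\le\mathbb E e^{\lambda Z}\le\min\left\{e^{np(e^\lambda-1-\lambda)},\ e^{n\lambda^2/8}\right\}.
$$

Take $\lambda=\ln(1+a/(np))$ in the first bound and $\lambda=4a/n$ in the second. $\square$

### 2.3. Condition (M)

**Definition 1** ([4])**.** *Condition **(M)** means that $H(t)=G(t)/t-1$ is strictly decreasing on $(0,\alpha]$ and tends to $\infty$ as $t\downarrow0$.*

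For $x\in(0,1]$, a direct computation gives

$$
\mathbb E N(\alpha x)=mx+2m\alpha x\,d(x),\qquad\text{where}\quad d(x)=\frac{1-\gamma}{2}H(\alpha x)-\frac12\left(\frac1\alpha-1\right). \tag{3}
$$

Under **(M)** the function $d$ is continuous and strictly decreasing, with $d(0+)=\infty$. Also $d(1)<0$, because $H(\alpha)\le1/\alpha-1$. Hence $d$ has a unique zero $x_{\alpha,\gamma}\in(0,1)$. The equation $d(x_{\alpha,\gamma})=0$ can be rewritten as

$$
G(\alpha x_{\alpha,\gamma})=x_{\alpha,\gamma}\frac{1-\alpha\gamma}{1-\gamma}. \tag{4}
$$

The next lemma takes the place of all the uniform estimates.

**Lemma 1.** *Assume **(M)** and let $x\in(0,1]$. Then $\mathbb E[N(\alpha x)\mid R_m\ge mx]\ge mx$.*

**Proof.** Fix an integer $k$ with $mx\le k\le m$, put $t=\alpha k/m$, and condition on the variables $\max(X_j,t)$, $1\le j\le m$. They determine $N(s)$ for all $s\ge t$, and therefore whether $R_m=k$. When $R_m=k$, exactly $k$ of the $X_j$ are at most $t$. By independence, such an $X_j$, with distribution function $T$, is at most $\alpha x$ with conditional probability

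$$
\frac{T(\alpha x)}{T(t)}\ge\frac{\alpha x}{t}=\frac{mx}{k}.
$$

The inequality holds because $T(s)/s$ is positive and non-increasing on $(0,\alpha]$ for both $T=F$ and $T=G$. Adding these $k$ probabilities gives $\mathbb E[N(\alpha x)\mathbb I_{\{R_m=k\}}]\ge mx\,\mathbb P(R_m=k)$. Now sum over $k$. $\square$

### 2.4. Bounds on the Distribution of $R_m$ under Condition (M)

For $T\in\{F,G\}$, $x\in(0,1]$ and $\epsilon\ge0$, set

$$
U_T=\exp\left(-m\rho_T\,T(\alpha x)\,c\!\left(\frac{\epsilon\alpha x}{\rho_T\,T(\alpha x)}\right)\right),\qquad V_T=\exp\left(-\frac{2m(\epsilon\alpha x)^2}{\rho_T}\right).
$$

Our error term $L$ and the error term $K$ of [4] are

$$
L(x,\epsilon)=\max_{T\in\{F,G\}}\min\{U_T,V_T\},\qquad K(x,\epsilon)=\sum_{T\in\{F,G\}}2\min\{m(1-x)U_T,\,V_T\}.
$$

In the notation of Equations (19) and (20) of [4], $K=K_F^M+K_G^M$. Directly from the definitions,

$$
2\min\{1,m(1-x)\}\,L(x,\epsilon)\le K(x,\epsilon). \tag{5}
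$$

**Theorem 1.** *Assume **(M)**. Put $A_x=\{R_m<mx\}$ for $0<x<x_{\alpha,\gamma}$, and $A_x=\{R_m\ge mx\}$ for $x_{\alpha,\gamma}<x\le1$. In both cases, for every $m$ and every $0\le\epsilon\le|d(x)|$,*

$$
\mathbb P(A_x)\le L(x,\epsilon).
$$

**Proof.** Let $a=m\epsilon\alpha x$ and assume $\mathbb P(A_x)>0$. If $x<x_{\alpha,\gamma}$, then $N(\alpha x)<mx$ on $A_x$ by (2), whereas $\mathbb EN(\alpha x)\ge mx+2a$ by (3). If $x>x_{\alpha,\gamma}$, then $\mathbb E[N(\alpha x)\mid A_x]\ge mx$ by Lemma 1, whereas $\mathbb EN(\alpha x)\le mx-2a$ by (3).

In either case, conditioning on $A_x$ moves the mean of $N_F(\alpha x)+N_G(\alpha x)$ by at least $2a$. It therefore moves the mean of one summand $N_T(\alpha x)$ by at least $a$. Proposition 1, with $n=m\rho_T$ and $p=T(\alpha x)$, gives $\mathbb P(A_x)\le\min\{U_T,V_T\}$. $\square$

### 2.5. Exponential Convergence of the Power

**Theorem 2.** *Assume **(M)**. Let $0<x_1<x_{\alpha,\gamma}<x_2<1$, let $0\le\epsilon_i\le|d(x_i)|$ for $i=1,2$, and let $\eta\in(0,1)$. Then, for every $m$,*

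$$
\mathbb P\left(\frac{N_G(\alpha x_1)}{m_1}\le S_m^*\le\frac{N_G(\alpha x_2)}{m_1}\right)\ge1-\sum_{i=1}^2L(x_i,\epsilon_i) \tag{6}
$$

*and*

$$
\mathbb P\big((1-\eta)G(\alpha x_1)\le S_m^*\le(1+\eta)G(\alpha x_2)\big)\ge1-\sum_{i=1}^2\left(L(x_i,\epsilon_i)+e^{-m(1-\gamma)G(\alpha x_i)c(\eta)}\right). \tag{7}
$$

*If only the lower or only the upper bound on $S_m^*$ is required, only the term $i=1$ or $i=2$, respectively, is subtracted. Moreover, if the samples are defined on one probability space, then almost surely*

$$
\lim_{m\to\infty}S_m^*=G(\alpha x_{\alpha,\gamma})=x_{\alpha,\gamma}\frac{1-\alpha\gamma}{1-\gamma}. \tag{8}
$$

**Remark 1.** Theorem 3 of [4] asserts the limit (8), together with (6) and (7) with $K$ in place of $L$, for all $m\ge m^*$ and $\epsilon_1=\epsilon_2\le\epsilon^*$, where $m^*$ and $\epsilon^*$ are suitable constants. By (5), it follows from Theorem 2 with

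$$
m^*=\lceil 1/(1-x_2)\rceil,\qquad\epsilon^*=\min\{|d(x_1)|,|d(x_2)|\}.
$$

This range contains every $\epsilon$ allowed in [4]. The assumption $G(\alpha)<1$ in Theorem 1 of [4] is not needed.

**Proof of Theorem 2.** Since $N_G$ is non-decreasing, (1) shows that the lower inequality in (6) holds outside $A_{x_1}$ and the upper one holds outside $A_{x_2}$. So Theorem 1 gives (6).

Next apply Proposition 1, with $B=N_G(\alpha x_i)$ and $a=\eta m_1G(\alpha x_i)$, to the events

$$
\{N_G(\alpha x_1)<(1-\eta)m_1G(\alpha x_1)\}\quad\text{and}\quad\{N_G(\alpha x_2)>(1+\eta)m_1G(\alpha x_2)\}.
$$

Their probabilities are at most $e^{-m_1G(\alpha x_i)c(\eta)}$ for $i=1,2$, which gives (7). The two sides were treated separately, so the one-sided versions hold too.

For $\epsilon_i=|d(x_i)|>0$, the error terms in (7) decay geometrically in $m$. By the Borel–Cantelli lemma, almost surely the event in (7) occurs for all large $m$. Let $\eta\downarrow0$, $x_1\uparrow x_{\alpha,\gamma}$ and $x_2\downarrow x_{\alpha,\gamma}$ along sequences. The continuity of $G$ and (4) give (8). $\square$

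This completes the proof of the main theorem. We now recover the fixed-$m$ version, in which $\epsilon_i$ is computed at the grid point $\bar x_i=\lceil mx_i\rceil/m$ and $m(1-x_2)$ may be arbitrarily small.

**Corollary 1.** *Assume **(M)**. Let $0<x_1<x_{\alpha,\gamma}<x_2<1$ and $\eta\in(0,1)$, and fix $m$ with $\bar x_1<x_{\alpha,\gamma}$. If $0\le\epsilon_i\le|d(\bar x_i)|$, then (6), (7) and their one-sided versions hold with $K$ in place of $L$.*

**Remark 2.** The case $\epsilon_i=|d(\bar x_i)|$ is Theorem 4 of [4]. The signs in Equations (39) and (40) there are interchanged, and we read them as in its Equations (29) and (31). The corollary also covers every $m$ to which the proof of Theorem 3 in [4] applies, so the choice of $m^*$ in Remark 1 loses nothing.

**Remark 3.** The proof below also yields the auxiliary bounds on $R_m$ in Theorem 2 of [4], provided $m(1-x)\ge1/2$. Some such restriction is necessary for Equation (28) there. For fixed $m$ the term $K$ tends to $0$ as $x\uparrow1$, while $\mathbb P(R_m=m)=\alpha^{m_0}G(\alpha)^{m_1}>0$. The discrepancy arises because the grid in [4] has $\lfloor m(1-x)\rfloor+1$ points. Corollary 1 shows that the bounds on the power are unaffected.

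**Proof of Corollary 1.** It suffices to show that the lower and upper inequalities in (6) fail with probability at most $K(x_1,\epsilon_1)$ and $K(x_2,\epsilon_2)$, respectively. The passage to (7) is unchanged.

From $x_1\le\bar x_1<x_{\alpha,\gamma}<1$ we get $\epsilon_1\le d(x_1)$ and $m(1-x_1)\ge1$. Theorem 1 and (5) give $\mathbb P(A_{x_1})\le K(x_1,\epsilon_1)$.

The function $L$ is non-increasing in $x$, since $T(t)$, $t/T(t)$ and $c$ are non-decreasing. As $A_{x_2}=A_{\bar x_2}$, Theorem 1 at $\bar x_2$ gives $\mathbb P(A_{x_2})\le L(x_2,\epsilon_2)$. Now let

$$
D=N(\alpha R_m/m)-N(\alpha x_2)=R_m-N(\alpha x_2).
$$

The upper inequality in (6) can fail only on $A_{x_2}\cap\{D\ge1\}$. We have $D\ge0$ on $A_{x_2}$, and $\mathbb E[D\mid A_{x_2}]\le m-mx_2$ by Lemma 1. By Markov's inequality and (5), the probability of failure is at most

$$
\min\{1,m(1-x_2)\}\,L(x_2,\epsilon_2)\le K(x_2,\epsilon_2).\qquad\square
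$$

## 3. Workflow

Under **(M)**, the computation in Section 3 of [4] can now be done without reference to a grid. To bound $\mathbb P(S_m^*\ge l)$ from below for $0<l<G(\alpha x_{\alpha,\gamma})$:

1. choose $x_1\in(0,1)$ with $d(x_1)>0$ and $G(\alpha x_1)>l$;
2. put $\eta=1-l/G(\alpha x_1)$;
3. compute $1-L(x_1,d(x_1))-e^{-m_1G(\alpha x_1)c(\eta)}$.

By Theorem 2 every such $x_1$ gives a valid bound, so one may optimize over $x_1$.

## 4. Results in an Example

Take $G(t)=t^{1/4}$, $\alpha=0.05$, $\gamma=0.9$ and $m=20{,}000$. The limiting power is $191^{-1/3}\approx0.174$. For $x_1=0.01$ and $\epsilon_1=d(x_1)$ we find $U_G\approx0.0099$, $V_G\approx0.054$ and $U_F<e^{-68}$. Hence $L\approx0.0099$ and $K\approx0.108$.

With $\eta=0.2$, Theorem 2 gives $\mathbb P(S_m^*\ge0.119)\ge0.986$. The same parameters with $K$ give about $0.888$. Neither value has been optimized.

## 5. Discussion

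### 5.1. Related Work

The theorem, condition **(M)**, the exponents in $U_T$ and $V_T$, and the passage from $R_m$ to $S_m^*$ in the proof of Theorem 2 are taken from Palejev and Savov [4]. The limit goes back to Genovese and Wasserman [2] and to Ferreira and Zwinderman [3]. Chi [7] proved almost sure convergence and a law of the iterated logarithm, and Neuvial [8] proved central limit theorems.

Pointwise exponential inequalities have been applied to the procedure before. Hoeffding's inequality is used in [2] and by Roquain and van de Wiel [9], whose error terms for the power carry a factor $m^2$. Neuvial and Roquain [10] use Bennett's inequality for the rejection threshold. In particular, reducing the lower tail of $R_m$ to a single count is standard. The difficulty lies in the upper tail, where a union bound over the thresholds introduces a factor that the terms $V_T$ in [4] do not have.

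The conditioning in Lemma 1 is also familiar. It underlies the martingale proof of false discovery rate control by Storey, Taylor and Siegmund [11], and the exact formulas of Roquain and Villers [12]. In their language, the lemma is optional stopping for the reverse martingales $N_T(t)/T(t)$, combined with **(M)**.

Maximal inequalities offer another way to avoid a union bound. Wellner [13] obtained exponential bounds for the supremum of the ratio of the empirical to the true distribution function. Reeve [14] gave a short proof of Massart's inequality by a reverse martingale, Doob's inequality and a saddle-point argument.

The bounds in Proposition 1 are those of Chernoff [15] and Hoeffding [16]. Bounding the probability of an event through the conditional law it induces is an old idea in large deviations; see, for example, Csiszár [17]. Our contribution is the observation that this form of the Chernoff bound and Lemma 1 together give the full theorem of [4].

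### 5.2. Considerations about the Proof

The only earlier proof of these bounds that we know is the one in [4]. It needs the representation of $R_m$ by a maximum, two uniform deviation inequalities, and thresholds on $m$ to control the grid. It also imports Massart's theorem. Using [13] or [14] would lighten that import, but would still require a maximal inequality for an empirical process.

Here those steps are replaced by Lemma 1, which adds $k$ probabilities, each at least $mx/k$. The argument uses no supremum, no union bound over thresholds and no martingale theorem. The terms $U_T$ and $V_T$, which come from different theorems in [4], come from two choices of $\lambda$ in one inequality.

Independence is used in Lemma 1 and in the binomial law of the counts. We make no claim about dependent tests.

## Appendix A. The Binomial Moment Bounds

We include the standard computation used in Proposition 1. If $B$ is binomial with parameters $n$ and $p$, then for every real $\lambda$

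$$
\mathbb Ee^{\lambda(B-np)}=e^{n\varphi(\lambda)},\qquad\varphi(\lambda)=\ln(1-p+pe^\lambda)-p\lambda.
$$

Here $\varphi(0)=\varphi'(0)=0$ and $\varphi''=q(1-q)$, where $q=pe^\lambda/(1-p+pe^\lambda)\in[0,1]$. The denominator of $q$ is at least $\min\{1,e^\lambda\}$, so $q\le pe^{|\lambda|}$. Thus $\varphi''(\lambda)\le\min\{pe^{|\lambda|},1/4\}$. Integrating twice from $0$ gives

$$
\varphi(\lambda)\le\min\left\{p\big(e^{|\lambda|}-1-|\lambda|\big),\ \lambda^2/8\right\}.
$$
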